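# The Horseshoe+ Prior and the Minimal Price of Super-Efficiency for a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ normal observations with mean zero and known variance, the horseshoe+ prior lowers the cumulative Kullback–Leibler (K-L) risk by $2\log\log n$, twice the gain of the horseshoe. We determine the least price of such gains for proper priors that do not change with $n$. The price is the excess of the worst-case risk over the minimax risk, summed over the sample sizes $1,\dots,n$. For a scalar mean we prove an asymptotic lower bound on the price of any divergent gain. Every prior pays at least $0.2847\ldots$ per unit gained, and the horseshoe, the horseshoe+ and all products of a fixed number of half-Cauchy scales pay exactly this rate. A geometric number of factors attains the bound when the gain is a fixed fraction of the minimax risk. Rissanen's prior on the number of factors also attains it, and reduces the cumulative risk at zero to the order of the iterated logarithm $\log^* n$. The main tool is an identity, valid in every fixed dimension, that compares the local risk of an arbitrary prior, averaged over sample sizes and directions, with that of a power prior $|\theta|^{-b}$. The bound fails for priors that change with $n$, which can gain $(\log n)^a$, for any $a<1/2$, at a bounded price.

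## 1 Introduction

Super-efficiency at the origin is one of the standard arguments for a shrinkage prior with a pole. Suppose that $(y_j\mid\theta)\sim\mathcal N(\theta,I_d)$ independently for $j=1,2,\dots$, and let $q_\theta$ be the sampling density. Unless stated otherwise, a *prior* is a probability measure $\Pi$ on $\mathbb R^d$ that does not depend on the sample size. Let $\hat q_j$ be its posterior predictive density after $j$ observations, and let $K$ denote K-L divergence. The risk at sample size $j$ and the Cesàro-average risk at the origin are
$$
r_j(\theta)=\mathbb E_\theta K(q_\theta,\hat q_j),\qquad R_n=\frac1n\sum_{j=1}^n r_j(0).
$$
The minimax value of $r_j$ over all predictive densities is $\frac d2\log(1+1/j)$, which is the constant risk of the flat prior (Liang and Barron, 2004; George et al., 2006). With $L_n=\log(n+1)$, we define the *gain* and the *price* of a procedure as
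$$
G_n=\frac d2L_n-nR_n,\qquad W_n=\sum_{j=1}^n\sup_\theta r_j(\theta)-\frac d2L_n\ \ge 0. \tag{1.1}
$$

For $d=1$, the bounds of Carvalho et al. (2010) and Bhadra et al. (2017) give $G_n\ge\log\log n-O(1)$ for the horseshoe and $G_n\ge2\log\log n-O(1)$ for the horseshoe+. The local scale of the horseshoe+ is a product of two half-Cauchy variables. Bhadra et al. close by suggesting longer products, with the universal prior of Rissanen (1983) on the number of factors. Bai and Ghosh (2017) and Womack and Yang (2019) later obtained better bounds on $R_n$ from stronger poles.

The gain alone cannot rank priors, because a point mass at zero maximizes it. The cumulative risk at a fixed $\theta\neq0$ does not help either, since it is the same up to $O(1)$ for all priors with a positive continuous density at $\theta$ (Clarke and Barron, 1990). As with the Hodges estimator, the loss occurs at signals of order $j^{-1/2}$. This is why the supremum in (1.1) is taken at each sample size. Our aim is to find how large $G_n$ can be for a given $W_n$.

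Section 2 reviews the known limits on super-efficiency, and Section 3 describes the Cauchy-product priors. Section 4 contains the following results.

1. In any fixed dimension, take a prior with $G_n=\frac b2L_n$, where $b\ge0$ stays bounded away from $d$. Averaged over directions and sample sizes, its local risk at *every* radius is at least that of the power prior $|\theta|^{-b}$, up to a lower-order term.
2. For $d=1$ and $G_n\to\infty$, every prior satisfies $W_n\ge(1-o(1))\frac12L_n\Psi(2G_n/L_n)$ for an explicit convex function $\Psi$. In particular, $W_n\ge(0.2847\ldots-o(1))\,G_n$.
3. Cauchy products of fixed, geometric and Rissanen order all attain this bound. Thus no prior improves the constant 2 in the gain of the horseshoe+ without a larger price.
4. Priors that change with the sample size can obtain a much larger gain than the horseshoe+ with $W_n=O(1)$.

Section 5 applies these results to a sparse mean vector, and Section 6 lists some open questions. The proofs are in the Appendix.

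## 2 Super-efficiency at one sample size and at all sample sizes

The closest earlier work concerns arbitrary procedures.

1. Le Cam (1953) and Hájek (1972) showed that super-efficiency for a scalar parameter forces a larger risk nearby. Barron and Hengartner (1998) used K-L risk to show that the set of super-efficient points is null. These first-order results do not register a gain of order $\log\log n$.
2. Bickel (1983) minimized the maximum squared error risk for one normal observation, subject to risk $\epsilon$ at zero. The minimum is asymptotic to $2\log(1/\epsilon)$ as $\epsilon\to0$. Brown and Low (1996) gave a general inequality of this type.
3. Yang (2005) showed that consistent model selection excludes the minimax rate of estimation. Van der Pas and Grünwald (2018) showed that the switch criterion loses only a factor of order $\log\log n$. Mixing densities that produce iterated-logarithm boundaries go back to Robbins (1970).

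The Bayes rules from one prior at different sample sizes are linked by a heat equation, as in George et al. (2006). We use this link as an additional constraint, and it changes the answer.

For $s\ge0$, let $\Pi_s$ be the law of $v=e^{s/2}\theta$. Write $\phi$ for the density of $Z\sim\mathcal N(0,I_d)$, and put
$$
m_s(y)=\int\phi(y-v)\,\Pi_s(dv),\qquad g_s=\nabla\log m_s,\qquad \rho_s(u)=\mathbb E|Z+g_s(u+Z)|^2 .
$$
By Tweedie's formula, $\rho_{\log j}(u)$ is $j$ times the mean squared error of the posterior mean at $\theta=u/\sqrt j$. The K-L risk is an integral of these quantities (Brown et al., 2008; see also Appendix A.1):
$$
r_j(\theta)=\frac12\int_{\mathcal I_j}\rho_s(e^{s/2}\theta)\,ds,\qquad \mathcal I_j=[\log j,\log(j+1)]. \tag{2.1}
$$

Our benchmark is the improper *power prior* $|\theta|^{-b}$, $0\le b<d$, whose rescaled Bayes rule does not depend on $s$. Define
$$
M_b(y)=\int\phi(y-v)|v|^{-b}dv,\qquad \gamma_b=\nabla\log M_b,\qquad Q_b(|u|)=\mathbb E|Z+\gamma_b(u+Z)|^2 .
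$$
We shall see that $Q_b(0)=d-b$, so this prior gains exactly $\frac b2L_n$. We therefore compare an arbitrary prior with the power prior of exponent
$$
b_n=2G_n/L_n .
$$
Note that $b_n<d$ unless $\Pi$ is the point mass at zero.

## 3 The Cauchy-product priors

Let $d=1$ and fix $\tau>0$. The Cauchy-product prior of order $N$ is given by
$$
(\theta\mid\lambda)\sim\mathcal N(0,\lambda^2),\qquad \lambda=\tau\,C_1C_2\cdots C_N,\qquad C_i\overset{\text{iid}}{\sim}C^+(0,1), \tag{3.1}
$$
where $N\ge1$ is independent of the $C_i$. We consider three choices of $N$.

*Fixed order.* Here $N=k$. The horseshoe has $k=1$ and the horseshoe+ has $k=2$. For $\tau=1$, the density of $\lambda$ is a polynomial of degree $k-1$ in $\log\lambda$, divided by $\lambda^2+1$ for odd $k$ and by $\lambda^2-1$ for even $k$ (Bourgade et al., 2007).

*Geometric order.* For $b\in(0,1)$, take a geometric number of horseshoe+ factors:
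$$
\mathbb P(N=2i)=\cos^2(\pi b/2)\,\sin^{2(i-1)}(\pi b/2),\qquad i\ge1 .
$$
The variable $\log C_1$ has the hyperbolic secant density $1/(\pi\cosh x)$ and characteristic function $1/\cosh(\pi t/2)$; see Schmidt and Makalic (2018) for this log-scale view of shrinkage priors. Summing a geometric series shows that $\log(\lambda/\tau)$ has characteristic function $(1+\cos\pi b)/(\cosh\pi t+\cos\pi b)$. The standard integral
$$
\int_{-\infty}^\infty e^{itx}\frac{\sinh bx}{\sinh x}\,dx=\frac{\pi\sin\pi b}{\cosh\pi t+\cos\pi b}
$$
then gives the density of $\lambda$ for $\tau=1$:
$$
f_\lambda(\lambda)=\frac{\cot(\pi b/2)}{\pi}\,\frac{\lambda^b-\lambda^{-b}}{\lambda^2-1}. \tag{3.2}
$$
As $b\to0$, this tends to the horseshoe+ density $4\log\lambda/\{\pi^2(\lambda^2-1)\}$.

*Rissanen order.* Here $\mathbb P(N=k)\propto\omega(k)$, where
$$
\omega(x)=\frac1{x\cdot\log_2x\cdot\log_2\log_2x\cdots}
$$
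and the product contains the factors that are at least one. Let $T_0=1$ and $T_{i+1}=2^{T_i}$. We write $\log^*x=i$ when $T_i\le x<T_{i+1}$, so that $\log^*$ counts iterations of the logarithm.

### 3.1 Behavior at the origin

The gain of these priors is determined by their mass near zero. Table 1 lists this mass, which is computed in Appendix A.5.

**Table 1.** Prior mass of $[-x,x]$ as $x\to0$, up to constant factors.

| Order $N$ | Mass of $[-x,x]$ |
|---|---|
| Fixed, $N=k$ | $x\log^k(1/x)$ |
| Geometric | $x^{1-b}$ |
| Rissanen | $(\log 2)^{\log^*(1/x)}$ |

## 4 Theoretical limits of super-efficiency

### 4.1 Local risk under an arbitrary prior

Our first result shows that the risk at zero bounds the whole local risk curve from below. It needs no symmetry, smoothness or scale-mixture assumption.

**THEOREM 4.1.** *Let $\Pi$ be any prior on $\mathbb R^d$. Fix $t>0$ and $b_0\in(0,d)$, and let $U$ be uniform on the sphere of radius $t$. For all $n$ with $0\le b_n\le b_0$,*
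$$
\sum_{j=1}^n\mathbb E\,r_j\!\left(\frac U{\sqrt j}\right)=\frac{L_n}2\,Q_{b_n}(t)+\frac12\int_0^{L_n}\!\!\int H_{b_n,t}(y)\,|g_s(y)-\gamma_{b_n}(y)|^2\,dy\,ds+O\big(\sqrt{L_n}\big).
$$
*The function $H_{b,t}$, defined in (A.5), is strictly positive and does not depend on $\Pi$. The implied constant depends only on $\Pi,d,t$ and $b_0$.*

The proof is in Appendix A.2. Dropping the nonnegative middle term gives a lower bound. For $0<b<d$, the prior proportional to $|\theta|^{-b}$ on the unit ball attains it to first order at every $t$.

**REMARK 4.1.** The risk curves of different Bayes rules typically cross at a given sample size. After averaging over sample sizes and directions, one curve is lowest everywhere among those with the same value at zero. The middle term shows that a prior can match it at even one radius only if its posterior mean approaches that of the power prior on average. For $d\ge3$ and $b=d-2$, the lowest curve belongs to the harmonic prior of Stein (1981).

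### 4.2 The minimal price

For the rest of Section 4, let $d=1$. Define
$$
\Psi(b)=\sup_{t\ge0}Q_b(t)-1,\qquad c_*=\max_{t>0}\,\{tF(t/2)-1\}=0.2847\ldots,
$$
where $F(x)=e^{-x^2}\int_0^xe^{z^2}dz$ is Dawson's integral. The maximum is attained at $t_*\approx3.004$, twice the inflection point of $F$.

**PROPOSITION 4.1.** *The function $\Psi$ is finite and convex on $[0,1)$, and $\Psi(b)\ge c_*b$. Moreover, $\Psi(b)=c_*b+O(b^2)$ as $b\to0$, and $\Psi(b)\sim2\log\{1/(1-b)\}$ as $b\to1$.*

**THEOREM 4.2.** *Let $\Pi$ be any prior on $\mathbb R$ other than the point mass at zero.*

1. *For every $\eta>0$ there is a constant $C=C(\Pi,\eta)$ such that $c_*G_n\le(1+\eta)W_n+C$ for all $n$.*
2. *Along any sequence of sample sizes for which $G_n\to\infty$,*
$$
W_n\ge(1-o(1))\,\frac{L_n}2\,\Psi(b_n). \tag{4.1}
$$

The proofs are in Appendices A.3 and A.4. When $b_n\to1$, the bound reduces to the constant of Bickel (1983) and follows from a standard two-point argument. The new cases are $b_n\to0$, which contains the horseshoe and the horseshoe+, and $b_n\to b\in(0,1)$.

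### 4.3 Optimality of the Cauchy products

**THEOREM 4.3.** *For fixed $\tau>0$, each prior of Section 3 satisfies $W_n\sim\frac12L_n\Psi(b_n)$. More precisely:*

1. *For fixed order $k$,*
$$
G_n=k\log\log n+O(1),\qquad W_n\sim c_*k\log\log n,\qquad 2n\sup_\theta r_n(\theta)\le1+\frac{2c_*k+o(1)}{\log n}.
$$
2. *For geometric order with parameter $b\in(0,1)$,*
$$
G_n=\frac b2\log n+O(1),\qquad W_n\sim\frac{\Psi(b)}2\log n,\qquad 2n\sup_\theta r_n(\theta)\le1+\Psi(b)+o(1).
$$
3. *For Rissanen order,*
$$
nR_n=\log\Big(\frac1{\log2}\Big)\log^*n+O(1),\qquad W_n\sim\log n\,\log\log n,\qquad n\sup_\theta r_n(\theta)\le(1+o(1))\log\log n .
$$

The proof is in Appendix A.5.

**REMARK 4.2.** Part 1 shows that the upper bound of Bhadra et al. (2017) on $nR_n$ is exact up to $O(1)$. By Theorem 4.2, any prior whose price is asymptotically no larger than that of the horseshoe+ has $G_n\le(2+o(1))\log\log n$. The second half-Cauchy factor doubles both the gain and the price of the horseshoe, and both priors have the best possible ratio.

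### 4.4 Priors that change with the sample size

Definition (1.1) applies to any sequence of predictive densities. The next result shows that Theorem 4.2 cannot follow from a risk inequality that holds for all procedures.

**THEOREM 4.4.** *Fix $a\in(0,1/2)$. Let $\hat q_j$ be the posterior predictive density under the Laplace prior with rate $\sqrt j\,\{\log(j+2)\}^{a-1}$. Then*
$$
G_n\sim\frac{(\log n)^a}{a\sqrt\pi}\qquad\text{and}\qquad \sup_nW_n<\infty .
$$

The proof is in Appendix A.6. For a single prior, Part 1 of Theorem 4.2 shows that a bounded price keeps the gain bounded above.

## 5 Application to a sparse mean vector

Suppose that $\theta\in\mathbb R^d$ has at most $p$ nonzero coordinates, written $\theta\in\ell_0[p]$, where $1\le p<d$ are fixed. Give the coordinates independent copies of one scalar prior, and let
$$
V_n=\sum_{j=1}^n\sup_{\theta\in\ell_0[p]}r_j(\theta).
$$

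**COROLLARY 5.1.** *For the Cauchy-product prior of fixed order $k$,*
$$
V_n=\frac d2L_n-k\,\{d-(1+c_*)p+o(1)\}\log\log n .
$$
*For every scalar prior,*
$$
\liminf_{n\to\infty}\frac{2V_n}{L_n}\ge\min_{0\le b<1}\big[(d-p)(1-b)+p\{1+\Psi(b)\}\big],
$$
*and a Cauchy-product prior of fixed or geometric order attains this value.*

The proof is in Appendix A.7. By this criterion, the horseshoe+ is better than the horseshoe for large $n$ if $p/d<1/(1+c_*)=0.778\ldots$, and worse if $p/d$ exceeds that value. In the first case the minimizing $b$ is positive, so the prior (3.2) improves on every fixed order in the leading term.

## 6 Discussion

The horseshoe+ gain of $2\log\log n$ can be increased until almost no risk remains at the origin, and Theorem 4.2 bounds the cost of each increase. The longer products proposed by Bhadra et al. (2017) meet this bound in each of the regimes $b_n\to0$, $b_n\to b\in(0,1)$ and $b_n\to1$.

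Our results concern a normal mean with known variance, fixed dimension and growing sample size. They do not address the conjecture of those authors that Cauchy products yield an adaptive estimator as the dimension grows. The sharp bound in Corollary 5.1 also assumes independent coordinates. It would be useful to know the corresponding bound when the coordinates share a random global scale, and whether Theorem 4.1 extends to smooth parametric families.

## Appendix A. Proofs of theorems

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Risk identities

Let
$$
A_s(y)=-2\log\int e^{-|y-v|^2/2}\,\Pi_s(dv)\ \ge 0,
$$
so that $\nabla A_s=-2g_s$. As in Jiang and Zhang (2009), Jensen's inequality under the posterior gives
$$
|g_s(y)|^2\le\mathbb E(|v-y|^2\mid y)\le2\log\mathbb E(e^{|v-y|^2/2}\mid y)=A_s(y). \tag{A.1}
$$
Hence $\sqrt{A_s}$ is 1-Lipschitz. Jensen's inequality under the prior gives $A_s(0)\le e^sA_0(0)$. Since $\Delta m_s/m_s=\mathbb E(|v-y|^2\mid y)-d$, the functions $A_s$, $|g_s|^2$ and $\operatorname{div}g_s$ are $O(1+|y|^2)$, locally uniformly in $s$. These bounds justify the differentiations and integrations by parts below.

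Differentiating $\phi(y-e^{s/2}\theta)$ shows that $-2\partial_sm_s=\Delta m_s+y\cdot\nabla m_s+d\,m_s$. With $\beta_s=d-\partial_sA_s$, this becomes
$$
\operatorname{div}g_s+|g_s|^2+y\cdot g_s=-\beta_s. \tag{A.2}
$$
Stein's identity $\mathbb E\,Z\cdot g_s(u+Z)=\mathbb E\operatorname{div}g_s(u+Z)$ and (A.2) yield
$$
\rho_s(u)=d+\mathbb E\,(2\operatorname{div}g_s+|g_s|^2)(u+Z)=d-\mathbb E\beta_s(u+Z)-u\cdot\mathbb Eg_s(u+Z). \tag{A.3}
$$

The K-L divergence between $\mathcal N(u,I_d)$ and $m_s$ equals $\{\mathbb EA_s(u+Z)-d\}/2$. By (A.3), its derivative in $s$ along $u=e^{s/2}\theta$ is $\rho_s(u)/2$. By sufficiency and the chain rule, its increment over $\mathcal I_j$ is $r_j(\theta)$. This proves (2.1). At $\theta=0$ we obtain
$$
D(T):=\int_0^T\rho_s(0)\,ds=\mathbb EA_T(Z)-\mathbb EA_0(Z),\qquad D(L_n)=2nR_n=(d-b_n)L_n. \tag{A.4}
$$

If the prior has a radial nonincreasing density, then $m_s$ is radial and nonincreasing, while $m_s/\phi$ is radial and convex. It follows that $|g_s(y)|\le|y|$.

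In particular, $|\gamma_b(y)|\le|y|$. For the power prior, $m_s=e^{-(d-b)s/2}M_b$. Thus (A.2) and (A.3) hold with $(\gamma_b,b,Q_b)$ in place of $(g_s,\beta_s,\rho_s)$, and $Q_b(0)=d-b$.

### A.2 Proof of Theorem 4.1

We subtract two copies of (A.2), as in Picone's proof of the Sturm comparison theorem. We then average over dilations, in the spirit of the Hunt–Stein theorem. Constants are uniform in $b\in[0,b_0]$.

*Step 1: an identity at fixed $s$.* Let $\phi_t(y)=\mathbb E\phi(y-U)$ be the density of $U+Z$. By rotational symmetry,
$$
\mathbb E\{U\phi(y-U)\}=\psi(|y|)\,y/|y|
$$
for a scalar function $\psi$ with $\psi(|y|)\le t\phi_t(y)$. This function is positive on $(0,\infty)$, because
$$
|y|\,\psi(|y|)=\phi(y)e^{-t^2/2}\,\mathbb E\{(U\cdot y)\sinh(U\cdot y)\}.
$$
Define
$$
w(|y|)=M_b(y)^2e^{|y|^2/2},\qquad \chi(y)=\int_{|y|}^\infty\frac{\psi(x)}{w(x)}\,dx,\qquad H_{b,t}(y)=w(|y|)\,\chi(y). \tag{A.5}
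$$
Write $H=H_{b,t}$. Since $M_b(y)\asymp(1+|y|)^{-b}$, for $x\ge|y|$ we have
$$
\frac{w(|y|)}{w(x)}\le C(1+x-|y|)^{2d}e^{-(x-|y|)^2/2},\qquad \psi(x)\le Ce^{-|y|^2/2+t|y|}.
$$
Therefore
$$
H(y)+\phi_t(y)\le Ce^{-|y|^2/2+t|y|}. \tag{A.6}
$$

Put $e_s=g_s-\gamma_b$. Subtracting the two versions of (A.2) gives
$$
\operatorname{div}e_s+(2\gamma_b+y)\cdot e_s+|e_s|^2=b-\beta_s .
$$
Equivalently, $\operatorname{div}(we_s)=w(b-\beta_s-|e_s|^2)$. Integration by parts, with no boundary term by (A.6), gives
$$
\mathbb E\,U\cdot e_s(U+Z)=-\int we_s\cdot\nabla\chi=\int H\,(b-\beta_s-|e_s|^2).
$$
Now (A.3) yields
$$
\mathbb E\rho_s(U)-Q_b(t)=\int H|e_s|^2+\int(H-\phi_t)(\beta_s-b). \tag{A.7}
$$

*Step 2: integration over $s$.* Let $\tilde A_s=A_s-\mathbb EA_s(Z)$. By the definition of $\beta_s$ and (A.4),
$$
\int_0^T\{\beta_s(y)-b\}\,ds=(d-b)T-D(T)-\tilde A_T(y)+\tilde A_0(y).
$$
To bound the last two terms, set
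$$
B_s=\int\{1+|g_s(y)|^2\}\,e^{-|y|^2/2+(2t+1)|y|}\,dy .
$$
The function $|y|^2-A_s(y)$ is convex, with gradient $2\{y+g_s(y)\}$. Its derivative along the segment from $-y$ to $y$ is monotone, so
$$
|A_s(y)-A_s(0)|\le C|y|\,\{|y|+|g_s(y)|+|g_s(-y)|\}.
$$
Integrate this bound against $\phi$ and against the right side of (A.6). The Cauchy–Schwarz inequality gives $\int(H+\phi_t)|\tilde A_s|\le C\sqrt{B_s}$. With $c_{b,t}=\int H-1$, we conclude from (A.7) that
$$
\int_0^T\mathbb E\rho_s(U)\,ds=TQ_b(t)+\int_0^T\!\!\int H|e_s|^2+c_{b,t}\{(d-b)T-D(T)\}+O\big(\sqrt{B_0}+\sqrt{B_T}\big). \tag{A.8}
$$
This holds for every prior and every $T>0$.

*Step 3: integer sample sizes.* Differentiating
$$
\rho_s(u)=\int|y+g_s(y)-u|^2\phi(y-u)\,dy
$$
gives $|\nabla\rho_s(u)|\le CB_s$ for $|u|\le2t$. For $s\in\mathcal I_j$ we have $1\le e^{s/2}/\sqrt j\le1+1/(2j)$. Hence (2.1) implies
$$
\left|\,2\sum_{j=1}^n\mathbb E\,r_j(U/\sqrt j)-\int_0^{L_n}\mathbb E\rho_s(U)\,ds\,\right|\le C\sum_{j=1}^n\frac1j\int_{\mathcal I_j}B_s\,ds. \tag{A.9}
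$$

*Step 4: conclusion.* Take $T=L_n$ and $b=b_n$. By (A.4), the term containing $c_{b,t}$ in (A.8) vanishes. By (A.1) and the Lipschitz property, $B_s\le C\{1+A_s(0)\}$. For $s\le L_n$,
$$
A_s(0)\le2\mathbb EA_s(Z)+2d=2D(s)+C\le CL_n .
$$
Thus $B_s\le C\min(e^s,L_n)$. The error in (A.8) is $O(\sqrt{L_n})$, and the right side of (A.9) is at most
$$
C\sum_{j\ge1}j^{-2}\min(j,L_n)=O(\sqrt{L_n}).
$$
This proves the theorem. $\square$

To check the claim of attainment, take the prior proportional to $|\theta|^{-b}$ on the unit ball. Then $g_s\to\gamma_b$ pointwise and $|g_s(y)|\le|y|$. By dominated convergence, $\rho_s(u)\to Q_b(|u|)$ locally uniformly. By (2.1), $b_n\to b$ and the sum in Theorem 4.1 is asymptotic to $\frac12L_nQ_b(t)$.

### A.3 Proof of Proposition 4.1

From here through Appendix A.6, $d=1$. We need two auxiliary bounds.

**LEMMA A.1.** *Let $f>0$ be an even, possibly improper, prior density with $\int_{-1}^1f\le1$. Suppose that $f(v)$ is nonincreasing and $v^2f(v)$ is nondecreasing for $v>0$. Put $\epsilon=f(1)$ and $m=\phi*f$. For an absolute constant $C$,*
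$$
\frac{|m'(y)|+|m''(y)|}{m(y)}\le\frac C{|y|}\qquad\text{whenever }|y|\ge y_\epsilon:=2+\sqrt{2\log(1/\epsilon)} .
$$
*The squared error risk of the posterior mean is everywhere at most $\{\sqrt{2\log(1/\epsilon)}+C\}^2$.*

*Proof.* Let $y\ge y_\epsilon$. Integration over $[y-1,y]$ gives $m(y)\ge cf(y)\ge c\epsilon/y^2$. For $i=1,2$, split $m^{(i)}(y)=\int\phi^{(i)}(y-v)f(v)\,dv$ into three regions.

- The region $|v|\le1$ contributes at most $Cy^2e^{-(y-1)^2/2}\le C\epsilon y^2e^{-y}$, since $e^{-(y-2)^2/2}\le\epsilon$.
- The region $|v|>1$, $|v-y|>y/2$ contributes at most $C\epsilon ye^{-y^2/8}$.
- For $|v-y|\le y/2$, the ratio $f(v)/f(y)$ lies between $1$ and $(y/v)^2$, so it equals $1+O(|v-y|/y)$. Also, $\int_{-y/2}^{y/2}\phi^{(i)}=O(ye^{-y^2/8})$. This region therefore contributes $O(f(y)/y)$.

Dividing by $m(y)$ proves the first claim. Since $|m'(y)/m(y)|\le|y|$ for all $y$, we get $\sup|m'/m|\le y_\epsilon+C$. Minkowski's inequality gives the second claim. $\square$

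Next let $\delta$ be any estimator of $u$ from $y\sim\mathcal N(u,1)$, with squared error risk $\rho$. Let $u\ge t\ge1$. On the event $y\le u+\sqrt t$, the likelihood ratio of $u$ to $0$ is at most $e^{u^2/2+u\sqrt t}$. Since $\mathbb P_0(|\delta|>1)\le\rho(0)$,
$$
\rho(u)\ge(t-1)^2\,\mathbb P_u(|\delta|\le1)\ge(t-1)^2\big\{\Phi(\sqrt t)-e^{u^2/2+u\sqrt t}\rho(0)\big\}. \tag{A.10}
$$

*Finiteness and the limit $b\to1$.* Apply Lemma A.1 to $f(v)=(1-b)|v|^{-b}/2$. It shows that $\Psi$ is finite and that $\Psi(b)\le(2+o(1))\log\{1/(1-b)\}$. For the reverse inequality, use (A.10) with $\rho(0)=1-b$ and $u^2=t^2=2(1-\eta)\log\{1/(1-b)\}$. Let $b\to1$ and then $\eta\to0$.

*Convexity.* The derivation of (A.7) also applies to the power prior of exponent $b'$. It gives
$$
Q_{b'}(t)\ge Q_b(t)+c_{b,t}(b'-b). \tag{A.11}
$$
Hence $Q_b(t)$ is convex in $b$, and so is $\Psi$. Both are continuous for $b\in(0,1)$.

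*The limit $b\to0$.* Let
$$
\Gamma(y)=e^{-y^2/2}\int_0^ye^{x^2/2}dx=\int_0^\infty e^{-x^2/2}\sin(xy)\,dx .
$$
Then $|\Gamma|\le2$ and $\mathbb E\Gamma(t+Z)=\int_0^\infty e^{-x^2}\sin(xt)\,dx=F(t/2)$. For $b=0$ we have $w(x)=e^{x^2/2}$, so Fubini's theorem gives
$$
c_{0,t}+1=2\int_0^\infty\psi\,\Gamma=\mathbb E\,U\,\Gamma(U+Z)=tF(t/2). \tag{A.12}
$$
Since $Q_0\equiv1$, (A.11) at $t=t_*$ yields $\Psi(b)\ge c_*b$.

For the upper bound, solving (A.2) with $\gamma_b(0)=0$ gives
$$
-\gamma_b(y)=e^{-y^2/2}\int_0^ye^{x^2/2}\{b+\gamma_b(x)^2\}\,dx .
$$
The running maximum $\mu(y)=\max_{[0,y]}|\gamma_b|$ is continuous, starts at zero, and satisfies $\mu\le2(b+\mu^2)$. For $0<b<1/16$ it therefore never reaches $4b$. Thus $0\le-\gamma_b\le(b+16b^2)\Gamma$ on $[0,\infty)$. By (A.3) and (A.12),
$$
Q_b(t)=1-b-2\int_0^\infty\psi\,\gamma_b\le1-b+(b+16b^2)(1+c_*).
$$
This gives $\Psi(b)\le c_*b+O(b^2)$. $\square$

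### A.4 Proof of Theorem 4.2

*Part 1.* Put $x_j=\sup_\theta r_j(\theta)-\frac12\log(1+1/j)$. Then $x_j\ge0$ and $W_n=\sum_{j\le n}x_j$. We may assume that $n\ge2$ and that every $x_j$ is finite.

Take $b=0$ and $t=t_*$, so that $c_{b,t}=c_*$. For $s\in\mathcal I_j$, let $u=(2t+1)e^{s/2}/\sqrt j$. Then
$$
e^{-y^2/2+(2t+1)|y|}\le C\{\phi(y-u)+\phi(y+u)\},
$$
and hence $B_s\le C\{1+\rho_s(u)+\rho_s(-u)\}$. Applying (2.1) at $\theta=\pm(2t+1)/\sqrt j$ gives
$$
\int_{\mathcal I_j}B_s\,ds\le C(j^{-1}+x_j).
$$
Consequently, some $T\in[L_n-1,L_n]$ satisfies $B_T\le C(1+W_n)$.

Use (A.9), discard the nonnegative integral over $[T,L_n]$, and apply (A.8). This gives
$$
2W_n+L_n\ge T+c_*\{T-D(T)\}-C\sqrt{1+W_n}-C\sum_{j\le n}x_j/j .
$$
Since $D$ is nondecreasing, $T-D(T)\ge L_n-1-D(L_n)=2G_n-1$. Therefore
$$
c_*G_n\le W_n+C\sqrt{1+W_n}+C\sum_{j\le n}x_j/j .
$$
For any $J$, the last sum is at most $W_J+W_n/J$. Choosing $J$ large proves Part 1.

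*Part 2.* By passing to subsequences, we may assume that $b_n\to b\in[0,1]$.

If $b=0$, Proposition 4.1 gives $\frac12L_n\Psi(b_n)\sim c_*G_n$, and Part 1 applies.

If $0<b<1$, Theorem 4.1 gives $\liminf2W_n/L_n\ge Q_b(t)-1$ for every $t>0$. Take the supremum over $t$ and use $\Psi(b_n)\to\Psi(b)>0$.

If $b=1$, put $\epsilon=1-b_n$ and $t^2=2(1-\eta)\log(1/\epsilon)$, with $\eta\in(0,1)$ fixed. For $j\ge1/\eta$ and $s\in\mathcal I_j$, the point $u=te^{s/2}/\sqrt j$ satisfies $u\ge t$ and $u^2/2\le(1-\eta^2)\log(1/\epsilon)$. Hence $e^{u^2/2+u\sqrt t}=o(1/\epsilon)$ uniformly. Integrate (A.10) over these $s$ and use $D(L_n)=\epsilon L_n$ to obtain
$$
2W_n+L_n\ge2\sum_{j\le n}r_j(t/\sqrt j)\ge(1-o(1))\,t^2L_n .
$$
Since $\eta$ is arbitrary and $\Psi(b_n)\sim2\log(1/\epsilon)$, (4.1) follows. $\square$

### A.5 Proof of Theorem 4.3

Let $f$, $f_s$ and $f_\lambda$ be the prior densities of $\theta$, $e^{s/2}\theta$ and $\lambda$. For $\theta>0$,
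$$
f(\theta)=\int_0^\infty\phi(z)f_\lambda(\theta/z)\,\frac{dz}z,\qquad -\theta f'(\theta)=\int_0^\infty z\phi(z)f_\lambda(\theta/z)\,dz. \tag{A.13}
$$
The density $f_\lambda$ is a scale mixture of half-Cauchy densities. So $f_\lambda(\lambda)$ is nonincreasing and $\lambda^2f_\lambda(\lambda)$ is nondecreasing. By (A.13), $f$ and $f_s$ inherit these properties, and
$$
\alpha(\theta):=-\theta f'(\theta)/f(\theta)\in[0,2].
$$
Lemma A.1 applies to $f_s$, with $f_s(1)\ge e^{-s/2}f(1)$. In particular, $\sup_u\rho_s(u)$ is bounded on bounded intervals of $s$.

Monotonicity of $f_s$ also gives
$$
e^{-(|y|+1)^2/2}\,\Pi_s[-1,1]\le e^{-A_s(y)/2}\le C\,\Pi_s[-1,1].
$$
By (A.4), it follows that
$$
nR_n=-\log\Pi\{|\theta|\le(n+1)^{-1/2}\}+O(1). \tag{A.14}
$$

It remains to evaluate (A.14) and to bound $\sup_u\rho_s(u)$ from above. The upper bounds on $r_n$ and $W_n$ then follow from (2.1). The matching lower bounds on $W_n$ follow from Theorem 4.2 and Proposition 4.1.

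**Parts 1 and 2.**

*The pole.* For fixed order, the formula quoted in Section 3 gives $f_\lambda(\lambda)\sim c\log^{k-1}(1/\lambda)$ as $\lambda\to0$, and $f_\lambda(\lambda)\le C(1+|\log\lambda|)^{k-1}$ everywhere. Dominated convergence in (A.13) gives $-\theta f'(\theta)\sim c'\log^{k-1}(1/\theta)$. Integrating, we find that as $\theta\downarrow0$,
$$
f(\theta)\sim\frac{c'}k\log^k(1/\theta),\qquad \alpha(\theta)\sim\frac k{\log(1/\theta)} .
$$
For geometric order, (3.2) gives $f_\lambda(\lambda)\sim c\lambda^{-b}$ at zero and $f_\lambda(\lambda)\le C\lambda^{-b}$ everywhere. Since $\int_0^\infty z^{b+1}\phi=b\int_0^\infty z^{b-1}\phi$, (A.13) gives $f(\theta)\sim c'\theta^{-b}$ and $\alpha(\theta)\to b$. In both cases, (A.14) yields the stated value of $G_n$.

*The function $\beta_s$.* Set $b(s)=2k/s$ for fixed order and $b(s)=b$ for geometric order. We have $2\partial_sf_s(v)=\{\alpha(e^{-s/2}v)-1\}f_s(v)$, and so
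$$
\beta_s(y)=\mathbb E\{\alpha(e^{-s/2}v)\mid y\}\in[0,2].
$$
Let $|y|\le s^2$. By monotonicity of $f_s$, the posterior probability of $|v|>3s^2$ is at most $C\,\mathbb P(|Z|>2s^2)$. The likelihood varies by a bounded factor on $|v|\le s^{-2}$. The posterior probability of $|v|<e^{-\sqrt s}$ is therefore at most
$$
C\,\frac{\Pi_s(|v|<e^{-\sqrt s})}{\Pi_s(|v|\le s^{-2})}=O(e^{-c\sqrt s}).
$$
For the remaining $v$, $\alpha(e^{-s/2}v)=b(s)\{1+o(1)\}$ uniformly. Hence, for large $s$, there are numbers $b_\pm=b(s)\{1+o(1)\}$ in $(0,1)$ such that
$$
b_-\le\beta_s(y)\le b_+\qquad\text{for }|y|\le s^2 .
$$

*The range $0\le u\le s^2/2$.* The odd function $e=g_s-\gamma_{b_+}$ satisfies $e(0)=0$ and, by (A.2),
$$
e'+(g_s+\gamma_{b_+}+y)\,e=b_+-\beta_s\ge0\qquad\text{on }[0,s^2].
$$
Thus $e\ge0$ on this interval. Beyond it we use $|e(y)|\le2|y|$ and $0\le\beta_s\le2$. By (A.3),
$$
\begin{aligned}
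\rho_s(u)-Q_{b_+}(u)&=\mathbb E\{b_+-\beta_s(u+Z)\}-u\int_0^\infty e(y)\{\phi(y-u)-\phi(y+u)\}\,dy\\
&\le b_+-b_-+O(s^{-2}).
\end{aligned}
$$

*The range $u>s^2/2$.* The first form of (A.3) gives $\rho_s(u)\le1+2\,\mathbb E(m_s''/m_s)(u+Z)$. In Lemma A.1 we have $y_\epsilon=O(\sqrt s)$, so the integrand is at most $C/u$ when $|Z|\le u/2$. Otherwise we use $m_s''(y)/m_s(y)\le A_s(y)\le C(s+y^2)$. Hence $\rho_s(u)\le1+O(s^{-2})$.

Since $\rho_s$ is even, the two ranges and Proposition 4.1 give
$$
\sup_u\rho_s(u)\le1+\Psi(b_+)+b_+-b_-+O(s^{-2})=1+\{1+o(1)\}\,\Psi(b(s)).
$$
For fixed order, $\Psi(b(s))\sim2c_*k/s$. Integration over $s$ completes Parts 1 and 2.

**Part 3.** The function $\omega$ is decreasing, and $\omega(x)=x^{-1-o(1)}$. Substituting the $(i+1)$-fold iterated logarithm gives
$$
\int_{T_i}^{T_{i+1}}\omega(x)\,dx=(\log2)^{i+1}.
$$
Hence $\mathbb P(N>x)\asymp(\log2)^{\log^*x}$.

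Write $\log|\theta|=S_N+\xi$, where $S_k=\sum_{i\le k}\log C_i$ and $\xi=\log(\tau|Z|)$ is independent of $S_N$. The summands of $S_k$ have mean zero and finite variance, and $\xi$ has a finite second moment. Apply the central limit theorem for $k>x^2$ and Chebyshev's inequality for $k\le x$. For large $x$, we get
$$
c\,\mathbb P(N>x^2)\le\mathbb P(\log|\theta|\le-x)\le\mathbb P(N>x)+C/x .
$$
At $x=L_n/2$, both $\log^*x$ and $\log^*(x^2)$ equal $\log^*n+O(1)$, and the term $C/x$ is negligible. Now (A.14) gives the formula for $nR_n$.

The density $h_k$ of $S_k$ is symmetric and unimodal, being a convolution of such densities. For $x^2\le k\le2x^2$ and $|z|\le x+1$, the central limit theorem gives
$$
h_k(z)\ge\frac{\mathbb P(x+1<S_k\le2x+2)}{x+1}\ge\frac cx .
$$
The density of $\log|\theta|$ at $-x$ is therefore at least
$$
\frac cx\,\mathbb P(|\xi|\le1)\,\mathbb P(x^2\le N\le2x^2)=x^{-1-o(1)} .
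$$
At $x=s/2$ this density equals $2f_s(1)$. Lemma A.1 now gives $\sup_u\rho_s(u)\le(2+o(1))\log s$, which yields the upper bounds. Finally, $1-b_n\asymp(\log^*n)/\log n$, so $\Psi(b_n)\sim2\log\log n$ and the lower bound (4.1) matches. $\square$

### A.6 Proof of Theorem 4.4

Put $\mu_j=\{\log(j+2)\}^{a-1}$, and apply (2.1) to the $j$th prior. For $s\in\mathcal I_j$, the rescaled prior is Laplace with rate $\mu=\mu_j\sqrt j\,e^{-s/2}$. This rate satisfies $\mu\le\mu_j$ and $\mu=\mu_j\{1+O(1/j)\}$.

We have $g_s(y)=-\mu\,\mathbb E(\operatorname{sgn}v\mid y)$, so $|g_s|\le\mu$. Since $m_s$ is log-concave, $g_s'\le0$. By (A.3), $\sup_u\rho_s(u)\le1+\mu_j^2$. Therefore
$$
W_n\le\sum_{j\ge1}\frac{\mu_j^2}{2j}<\infty ,
$$
where the series converges because $a<1/2$.

As $\mu\to0$, the ratio $g_s(y)/\mu$ converges boundedly to $1-2\Phi(y)$. Also, $\mathbb E[Z\{2\Phi(Z)-1\}]=1/\sqrt\pi$. Hence
$$
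\rho_s(0)=1+2\,\mathbb EZg_s(Z)+\mathbb Eg_s(Z)^2=1-\{2/\sqrt\pi+o(1)\}\mu .
$$
It follows that $G_n\sim\pi^{-1/2}\sum_{j\le n}\mu_j/j\sim(\log n)^a/(a\sqrt\pi)$. $\square$

### A.7 Proof of Corollary 5.1

Under a product prior, the K-L risk is a sum over coordinates. With $G_n$ and $W_n$ referring to the scalar prior,
$$
V_n=\frac d2L_n-(d-p)G_n+pW_n .
$$
The first claim is then Part 1 of Theorem 4.3.

The lower bound is trivial for the point mass at zero. For any other prior, pass to a subsequence on which $G_n$ either is bounded above or tends to infinity. In the first case, $W_n\ge0$ gives $\liminf2V_n/L_n\ge d$, which is the value of the bracket at $b=0$. In the second case, apply (4.1).

By Proposition 4.1, the minimum is attained at some $b\in[0,1)$. Theorem 4.3 shows that a prior of fixed order achieves it if $b=0$, and that the prior of geometric order with parameter $b$ achieves it otherwise. $\square$
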